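# Nearly Linear-Time Learning Dynamics for Extensive-Form Coarse Correlated and Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning dynamics are known for all the standard correlated solution concepts of extensive-form games, but their iterations differ widely in cost. For a player with $N$ sequences and decision depth $D$, an iteration takes $O(N)$ time for normal-form coarse correlated equilibrium (NFCCE). It takes $O(ND)$ time for extensive-form coarse correlated equilibrium (EFCCE). For extensive-form correlated equilibrium (EFCE) it takes up to quadratic time, plus the computation of stationary distributions. We close these gaps up to logarithmic factors. We give dynamics for EFCCE and EFCE whose iterations take $\tilde O(N)$ time in the worst case, for any depth, branching factor and horizon. Against adaptive opponents, their regret after $T$ iterations is $O(\sqrt{T\log(2D)\log(N|\Pi|/\delta)})$ with probability $1-\delta$, where $\Pi$ is the set of deterministic strategies. This is optimal up to logarithmic factors. The EFCCE dynamics use only closed-form expressions and sampling. The EFCE dynamics also solve one linear system every $N$ iterations.

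## 1 Introduction

A correlated equilibrium is a distribution over joint recommendations that no player wants to disobey (Aumann 1974). Much of its appeal comes from the fact that players can reach it by learning independently, each from their own payoffs (Hart and Mas-Colell 2000).

In extensive-form games, the notion depends on when a player may stop obeying. In an NFCCE the player decides before the game starts. In an EFCCE the player decides at each information set, before seeing the recommended action (Farina, Bianchi, and Sandholm 2020). In an EFCE the player decides after seeing it (von Stengel and Forges 2008).

Farina, Celli, and Sandholm (2021) showed that EFCCE can be learned without stationary distributions. Their algorithm has regret $O(N\sqrt T)$ and evaluates a closed-form fixed point in $O(ND)$ time at every iteration. Since $D$ can be of order $N$, this is still quadratic in the worst case, whereas NFCCE needs a single pass over the sequences. *Can EFCCE, or even EFCE, be learned with essentially the same regret and time per iteration as NFCCE?*

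We show that both can (Theorem 5). The table compares guarantees against arbitrary opponents, at a fixed confidence level. Note that $\log|\Pi|\le N$.

| Algorithm | Concept | Regret | Time per iteration |
|---|---|---|---|
| Farina, Lee, Luo, and Kroer (2022) | NFCCE | $O(\sqrt{T\log\lvert\Pi\rvert})$ | $O(N)$ |
| Farina, Celli, and Sandholm (2021) | EFCCE | $O(N\sqrt T)$ | $O(ND)$ |
| Bai et al. (2022) | EFCE | $O(\sqrt{T\log(N\lvert\Pi\rvert)})$ | $O(N^2)$ and a fixed point |
| This paper | all three | $O(\sqrt{T\log(2D)\log(N\lvert\Pi\rvert)})$ | $\tilde O(N)$ |

The factor $\log(2D)$ can be dropped when $D$ is polylogarithmic in $N$. For general $D$ it can be dropped at a cost of $\tilde O(ND^{\alpha})$ per iteration, for any fixed $\alpha>0$.

There are three obstacles.

1. Nested triggers each keep their own continuation strategy, so the updates alone cost $ND$. We write every trigger deviation as a short sum of simpler deviations, all of which can be updated in nearly linear total time (Theorems 1 and 2).
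2. We cannot afford a fixed point at every iteration, and known bounds on how fast the fixed point moves grow with $D$. We prove a bound that has only logarithmic factors (Theorem 3).
3. Correcting an outdated fixed point takes about $N$ random deviations, and each may rewrite the whole strategy. We sample their composition in nearly linear time (Theorem 4).

**Related work.** Dynamics for EFCE were introduced by Celli et al. (2020) and Farina, Celli, Marchesi, and Gatti (2022), the latter within the template of Gordon, Greenwald, and Marks (2008). Bai et al. (2022) implement exponential weights over trigger deviations by a recursion on the tree, which we also use. Fan, Kroer, and Farina (2024) show that $\sqrt{T\log|\Pi|}$ is optimal up to logarithmic factors already for external regret. The reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) have cheap iterations, but need a number of them that is exponential in $1/\epsilon$.

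Greenwald, Li, and Schudy (2008) replace fixed points by power iteration, trading regret against running time. Zhang et al. (2024) obtain an $\epsilon$-approximate fixed point in expectation by averaging $O(1/\epsilon)$ iterates of the deviation. Our sampler is a warm-started, randomized form of their construction. Multiplicative stability of fixed points was used by Chen and Peng (2020) and, with depth-dependent bounds, by Anagnostides et al. (2022) and Anagnostides, Farina, and Sandholm (2023). We also borrow heavy paths (Sleator and Tarjan 1983), geometric interval covers (Daniely, Gonen, and Shalev-Shwartz 2015), second-order weight corrections (Cesa-Bianchi, Mansour, and Stoltz 2007), and updating only the deviations that the sampled play activates (Hart and Mas-Colell 2000; Ito 2020).

A separate literature assumes that all players follow a prescribed algorithm and observe exact expected utilities against mixed strategies. In that setting trigger regret can be logarithmic (Anagnostides, Farina, and Sandholm 2023), external regret can be constant (Liu, Farina, and Ozdaglar 2026), and linear swap regret can be below $\sqrt T$ (Pollatos and Marchesi 2026). We do not improve those rates. Our guarantees concern realized play against arbitrary opponents, where $\sqrt T$ cannot be avoided.

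## 2 Preliminaries

### 2.1 Extensive-Form Games

We consider an $n$-player game with perfect recall and payoffs in $[0,1]$. We fix one player and omit the player index.

**Sequences.** Let $\mathcal I$ be the player's information sets and $\mathcal A(I)$ the actions at $I$. The set $\Sigma$ of sequences consists of the empty sequence $\varnothing$ and the pairs $(I,a)$ with $a\in\mathcal A(I)$. Let $N=|\Sigma|$, and let $D\ge1$ be the largest number of the player's actions in one play.

The player's *tree* has node set $\Sigma\cup\mathcal I$ and root $\varnothing$. The children of $I$ are the sequences $(I,a)$. The parent of $I$ is the player's last sequence $\sigma(I)$ before $I$. There are fewer than $2N$ nodes, all leaves are sequences, and a root-to-leaf path has at most $2D+1$ nodes. We write $v\preceq v'$ if $v$ equals $v'$ or is an ancestor of it.

**Sequence-form strategies.** The strategy polytope is
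$$\mathcal Q=\Big\{x\in\mathbb R^\Sigma_{\ge0}:\ x[\varnothing]=1,\ \sum_{a}x[(I,a)]=x[\sigma(I)]\ \ \forall I\in\mathcal I\Big\},$$
and $\Pi=\mathcal Q\cap\{0,1\}^\Sigma$. Put $x[I]:=x[\sigma(I)]$. To *sample from* $x\in\mathcal Q$ is to choose $a$ at $I$ independently with probability $x[(I,a)]/x[I]$. This gives an element of $\Pi$ with mean $x$.

A strategy $\pi\in\Pi$ *reaches* a node $v$ if $\pi[v]=1$. Let $x|_v$ agree with $x$ on the sequences $\sigma\succeq v$ and vanish elsewhere. The *continuations* at $v$ are $\Pi_v=\{\pi|_v:\pi\in\Pi,\ \pi[v]=1\}$. By convention they reach $v$.

### 2.2 Phi-Regret Minimization

At iteration $t$ the learner outputs $\pi^t\in\Pi$ and then observes a *utility vector* $u^t\in\mathbb R^\Sigma$, which satisfies
$$\langle u^t,x-x'\rangle\le1\qquad\forall x,x'\in\mathcal Q.\tag{1}$$
The vector $u^t$ may depend on everything that happened in earlier iterations, but not on the learner's random choices in iteration $t$. In a game, $\langle u^t,\pi\rangle$ is the expected payoff of $\pi$ against the strategies that the opponents play at time $t$. The regret against a linear map $\phi$ is
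$$R^T(\phi)=\sum_{t=1}^T\rho^t(\phi),\qquad \rho^t(\phi)=\langle u^t,\phi(\pi^t)-\pi^t\rangle .$$

Running times count real arithmetic operations, including exponentials, logarithms and uniform random draws. They do not count the environment's work in producing $u^t$. For horizon $T$ and failure probability $\delta$, the notation $\tilde O$ hides a fixed power of $\log(NT/\delta)$.

## 3 Atomic Deviations and Relationship with EFCCE and EFCE

In this section we recall the deviations that define the two equilibria. We then decompose them into pieces that are cheaper to learn.

### 3.1 Trigger Deviation Functions and Equilibria

**Definition 1.** For a node $s$ and a continuation $\hat\pi$, let
$$\psi_{s,\hat\pi}(x)=x-x|_s+x[s]\,\hat\pi .$$
This is a *coarse deviation* if $\hat\pi\in\Pi_s$. It is a *trigger deviation* if $s=(I,a)$ and $\hat\pi\in\Pi_I$. Let $\Psi_c$ be the set of coarse deviations, and let $\Psi$ contain both kinds.

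The coarse deviations with $s\in\mathcal I$ are the coarse trigger deviation functions of Farina, Celli, and Sandholm (2021). Those with $s=\varnothing$ are constant on $\mathcal Q$.

A distribution over joint deterministic strategies is an $\epsilon$-NFCCE if no player gains more than $\epsilon$ in expectation by applying a constant map to their own strategy. The notions of $\epsilon$-EFCCE and $\epsilon$-EFCE are defined in the same way, using coarse deviations with $s\in\mathcal I$ and trigger deviations respectively. Under the empirical frequency of $T$ iterations of play, the expected gain of $\psi$ is exactly $R^T(\psi)/T$.

### 3.2 Atomic Deviation Functions

At each internal node, call one child with the largest subtree *heavy* and the other children *light*. The edges to heavy children partition the nodes into *heavy paths*, each ending at a leaf. Moving to a light child at least halves the subtree size. Hence every root-to-leaf path meets $O(\log N)$ heavy paths.

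Fix an integer $2\le\beta\le2N$. The main case is $\beta=2$. Put
$$r=\lceil\log_\beta(2D+1)\rceil,\qquad \omega=r\beta^2 .$$
Number the nodes of each heavy path $0,1,\dots$ from the top. The nodes in positions $j<l$ form a *segment* if, for some $d\in\{0,\dots,r-1\}$, both $j$ and $l$ are multiples of $\beta^d$ and $l-j<\beta^{d+1}$. For each $d$, a segment containing a given edge has at most $\beta$ choices for each endpoint. So **every edge lies in at most $\omega$ segments**.

For a segment $(v,v')$ and a continuation $\hat\pi\in\Pi_v$ that reaches $v'$, define
$$\chi_{v,v',\hat\pi}=\mathrm{id}+\psi_{v,\hat\pi}-\psi_{v',\hat\pi|_{v'}}.$$
Despite the minus sign, this map sends $\Pi$ into $\Pi$. If $\pi$ does not reach $v$, nothing changes. If $\pi$ reaches $v$ but not $v'$, its behavior in the subtree of $v$ is replaced by $\hat\pi$. If $\pi$ reaches $v'$, the same replacement is made, except that $\pi$ is kept in the subtree of $v'$.

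**Definition 2 (Atoms).** The *atoms* are the following maps, arranged in *groups*. Each group has an *anchor* and a *source*. Empty groups are omitted.

- **(A)** For each $I\in\mathcal I$: the maps $\psi_{I,\hat\pi}$, where $\hat\pi\in\Pi_I$ selects a light child of $I$. The anchor and the source are $I$.
- **(B)** For each segment $(v,v')$: the maps $\chi_{v,v',\hat\pi}$. The anchor and the source are $v$.
- **(C)** For each sequence $s=(I,a)$: the maps $\psi_{s,\hat\pi}$ with $\hat\pi\in\Pi_I$, where we require $\hat\pi[s]=0$ if $s$ is heavy. The anchor is $I$ and the source is $s$.

Let $\Phi_c$ be the disjoint union of the groups of types (A) and (B), and let $\Phi$ be the disjoint union of all groups.

There are at most $4\omega N$ groups, each with at most $|\Pi|$ atoms. Write $g(\phi)$ for the group of $\phi$, and put
$$\Delta^t_g=\max_{\phi\in g}|\rho^t(\phi)|\le1 .$$
All proofs are in Appendix A.

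**Theorem 1.** *For every $\psi\in\Psi$ there are atoms $\phi_1,\dots,\phi_k$, with $k\le2r$, such that*
$$\psi-\mathrm{id}=\sum_{j=1}^k(\phi_j-\mathrm{id}),\qquad\text{and}\qquad\sum_{j=1}^k\Delta^t_{g(\phi_j)}\le3\ \text{ at every iteration }t.$$
*If $\psi\in\Psi_c$, the atoms can be taken in $\Phi_c$.*

## 4 A Nearly Linear-Time No-Trigger-Regret Algorithm

We run exponential weights over the atoms (Section 4.1). From time to time we compute a damped fixed point of their weighted average (Section 4.2). We obtain each strategy by a random walk started from the last such point (Section 4.3). Everything below also holds with $(\Phi_c,\Psi_c)$ in place of $(\Phi,\Psi)$. The parameters are
$$\Lambda=\ln\frac{N|\Pi|}{\delta},\quad \eta=\min\Big\{\frac1{100},\sqrt{\frac{r\Lambda}{T}}\Big\},\quad\gamma=\frac\eta r,\quad L=\ln\frac N\gamma,\quad K=\lceil rNL(L+\omega)\rceil .$$

### 4.1 Regret Minimization for the Set of Atoms

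Let $W^1(\phi)=1$ and
$$W^{t+1}(\phi)=W^t(\phi)\exp\Big(\eta\rho^t(\phi)-\eta^2\big(\Delta^t_{g(\phi)}\big)^2\Big).\tag{2}$$
Put $Z^t=\sum_\phi W^t(\phi)$ and $M^t=\sum_\phi W^t(\phi)\phi/Z^t$. The linear map $M^t$ sends $\mathcal Q$ into $\mathcal Q$. Let $y^t$ be the mean of $\pi^t$ given $u^t$ and all earlier iterations, and let
$$\epsilon^t=\max\{0,\langle u^t,M^ty^t-y^t\rangle\}.$$

**Theorem 2.** *However the strategies $\pi^t$ are drawn, with probability at least $1-\delta/2$, for all $\psi\in\Psi$ and $T'\le T$,*
$$R^{T'}(\psi)\le2r\Big(\frac{\ln(2|\Phi|/\delta)}\eta+\sum_{t\le T}\epsilon^t\Big)+3\eta T .$$
*The weights have an implicit representation that can be initialized, updated, or frozen for later reading in $O(\omega N\log N)$ time.*

### 4.2 Fixed Point Computation and Stability

For each sequence choose a deterministic strategy that reaches it, and let $\bar x\in\mathcal Q$ be the average of these $N$ strategies. All entries of $\bar x$ are at least $1/N$. The *damped fixed point* $x^t=\gamma\sum_{k\ge0}(1-\gamma)^k(M^t)^k\bar x$ lies in $\mathcal Q$ and satisfies
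$$x^t=(1-\gamma)M^tx^t+\gamma\bar x .\tag{3}$$

One iteration may change the weights of order $D$ groups along a single path. The next theorem shows that their effects on $x^t$ do not accumulate with the depth.

**Theorem 3.** *There is $\theta=O(\eta L(L+\omega))$, with an absolute implied constant, such that $e^{-\theta}x^t\le x^{t+1}\le e^{\theta}x^t$ entrywise for all $t$.*

A fixed point therefore remains useful for many iterations, and we can afford nearly quadratic time to compute it.

**Lemma 1 (Refresh).** *From $W^t$ one can compute, in $\tilde O(\omega N^2)$ time, a point $\tilde x\in\mathcal Q$ that satisfies $\tilde x\ge(1-\eta)x^t$ with probability at least $1-\delta/(2T)$. For the atoms $\Phi_c$, the point $x^t$ itself is given, in top-down order, by*
$$x^t[\tau]=\frac{\gamma\bar x[\tau]+(1-\gamma)\sum_{\sigma\in\Sigma:\,\sigma\prec\tau}M^t[\tau,\sigma]\,x^t[\sigma]}{1-(1-\gamma)M^t[\tau,\tau]} .\tag{4}$$

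For the atoms $\Phi$, Gaussian elimination suffices unless some information set has more than $\sqrt N$ actions. Only in that case do we use the following known result.

**Proposition 1** (Ahmadinejad et al. 2019, Theorem 2, with the diagonally dominant solver of Cohen et al. 2018 as its oracle). *Let $B\in\mathbb R_{\ge0}^{N\times N}$ have spectral radius less than $1$. Let $C$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $B$ and $(\mathrm{id}-B)^{-1}$. Given $b$ and $\xi,\delta'\in(0,1)$, one can compute in time $N^2\log^{O(1)}(NC/(\xi\delta'))$ a vector $z$ such that $\|b-(\mathrm{id}-B)z\|_2\le\xi\|b\|_2$ with probability at least $1-\delta'$.*

The cited theorem bounds the expected residual. The form above follows from Markov's inequality, by repeating the computation and keeping the smallest residual.

### 4.3 Sampling the Next Strategy

> **Algorithm 1.** Initially $\tilde x$ is any point of $\mathcal Q$.
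>
> **function** NextStrategy(), at iteration $t$
> 1. If $t>1$ and $t\equiv1\pmod N$, replace $\tilde x$ by the output of the last refresh.
> 2. If $t\equiv1\pmod N$, freeze a copy of $W^t$ and start a refresh on it (Lemma 1).
> 3. Advance the current refresh by a $1/N$ fraction of its time budget.
> 4. Sample $\pi$ from $\tilde x$, and draw $k$ uniformly from $\{0,\dots,K-1\}$.
> 5. Return $\pi^t=\phi_k\circ\dots\circ\phi_1(\pi)$, where the $\phi_j$ are independent atoms with law $W^t/Z^t$.
>
> **function** ObserveUtility($u^t$)
> 1. Update the weights by (2).

**Theorem 4.** *If $\tilde x\ge(1-\zeta)x^t$ for some $\zeta\in[0,1]$, then $\epsilon^t\le\gamma+\zeta/K$. A strategy with exactly the law specified by Lines 4 and 5 can be generated in $\tilde O(K+\omega N)$ time.*

Combining these results gives our main theorem.

**Theorem 5.** *Let $T\ge1$, $\delta\in(0,1)$, $2\le\beta\le2N$ and $r=\lceil\log_\beta(2D+1)\rceil$. The initialization and every iteration of Algorithm 1 take $\tilde O(\beta^2N)$ time in the worst case. Against any adaptive environment, with probability at least $1-\delta$,*
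$$\max_{T'\le T}\ \max_{\psi\in\Psi}R^{T'}(\psi)=O\Big(\sqrt{rT\log(N|\Pi|/\delta)}\Big).$$
*When run on $\Phi_c$, the algorithm has the same guarantees for $\Psi_c$, and each refresh is the closed form (4).*

Taking $\beta=2$ gives the last row of the table. The number $r$ is bounded by a constant for $\beta=\lceil(2D+1)^{\alpha/2}\rceil$ with fixed $\alpha\in(0,1]$. If $D$ is polylogarithmic in $N$, then $\beta=2D+1$ gives $r=1$ in $\tilde O(N)$ time.

**Corollary 1.** *Suppose all players run Algorithm 1 with $\beta=2$ and failure probability $\delta/n$. With probability at least $1-\delta$, the empirical frequency of play after $T$ iterations is an $\epsilon$-NFCCE, an $\epsilon$-EFCCE and an $\epsilon$-EFCE, where*
$$\epsilon=O\Big(\max_i\sqrt{\log(2D_i)\log(nN_i|\Pi_i|/\delta)\,/\,T}\Big).$$
*If the players restart with doubling horizons, all three equilibrium gaps tend to zero almost surely. For NFCCE and EFCCE, the closed-form version on $\Phi_c$ suffices.*

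## 5 Conclusions and Future Research

Up to logarithmic factors, EFCCE and EFCE can be learned with the same adversarial regret and the same time per iteration as NFCCE.

The result is asymptotic, and we have not evaluated it experimentally. On shallow trees the hidden logarithms can exceed $D$. There, the gain over the earlier EFCCE dynamics lies in the regret and in the stronger solution concept. The algorithm may also use $\tilde O(\beta^2N^2)$ memory. We leave open whether nearly linear memory suffices, and whether equally cheap iterations are compatible with the accelerated rates known for self-play.

## A Proofs

### A.1 Proofs for Section 3

**Lemma 2.** *Let $\mathcal S$ be a set of segments that lie on one root-to-leaf path and cover each edge at most $c$ times. Then their groups satisfy $\sum_{g\in\mathcal S}\Delta_g^t\le2c$.*

*Proof.* Let $z$ be the last node of the path that $\pi^t$ reaches. Segments that start strictly below $z$ contribute zero. At most $c$ segments contain the path edge leaving $z$, and each contributes at most $1$.

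Every other segment $(v,v')$ has $v'\preceq z$, so both $\pi^t$ and the atom's continuation reach $v'$. Call an information set a *side set* if it is off the path and its parent is on the path strictly above $z$. The atom changes $\pi^t$ only in the subtrees of side sets $J$ with $v\preceq\sigma(J)\prec v'$. Hence $\Delta_g^t$ is at most the sum, over these $J$, of
$$\mathrm{rg}(J)=\max_{\pi,\pi'\in\Pi_J}\langle u^t,\pi-\pi'\rangle .$$
All side sets are reached by $\pi^t$ and have disjoint subtrees, so their continuations can be changed independently. By (1), $\sum_J\mathrm{rg}(J)\le1$. Each $J$ is counted only by the at most $c$ segments that contain the path edge leaving $\sigma(J)$. ∎

**Proof of Theorem 1.** A trigger deviation is either an atom of type (C), or has a heavy source $s$ with $\hat\pi[s]=1$. In the second case it is a coarse deviation. So it suffices to treat $\psi_{v,\hat\pi}$ with $\hat\pi\in\Pi_v$. Let $z$ be the last node of the heavy path of $v$ that $\hat\pi$ reaches.

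We first join $v$ to $z$ by at most $2r-1$ consecutive segments. Let $j\le l<\beta^r$ be their positions. Let $d\le r-1$ be the largest integer such that $[j,l]$ contains a multiple of $\beta^d$. Round $j$ up, and $l$ down, to multiples of $\beta,\beta^2,\dots,\beta^d$ in turn. Each nontrivial rounding traverses a segment. The two final positions are multiples of $\beta^d$. They differ by less than $\beta^{d+1}$, by maximality of $d$ or because $l<\beta^r$. So they coincide or form a segment.

Let $v=v_0\prec\dots\prec v_h=z$ be the resulting nodes. The definition of $\chi$ telescopes to
$$\psi_{v,\hat\pi}-\mathrm{id}=\sum_{i=1}^h\big(\chi_{v_{i-1},v_i,\hat\pi|_{v_{i-1}}}-\mathrm{id}\big)+\big(\psi_{z,\hat\pi|_z}-\mathrm{id}\big).$$
If $z$ is a leaf, the last term vanishes. Otherwise $z$ is an information set, because a strategy that reaches a sequence reaches all its children. Then $\hat\pi$ selects a light child of $z$, so $\psi_{z,\hat\pi|_z}$ has type (A). This atom contributes at most $1$ to the sum of the $\Delta$'s. The segments are edge-disjoint and contribute at most $2$, by Lemma 2. ∎

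### A.2 Proof for Section 4.1

**Proof of Theorem 2.**

*Part 1: regret.* We have $e^{z-z^2}\le1+z$ for $z\ge-1/2$, and $|\rho^t(\phi)|\le\Delta^t_{g(\phi)}$. So (2) gives
$$Z^{t+1}\le Z^t\big(1+\eta\langle u^t,M^t\pi^t-\pi^t\rangle\big).$$
Given $u^t$ and the earlier iterations, the right side has mean at most $Z^te^{\eta\epsilon^t}$. Thus $Z^{t+1}\exp(-\eta\sum_{t'\le t}\epsilon^{t'})$ is a nonnegative supermartingale with initial value $|\Phi|$. By Ville's maximal inequality, it stays below $2|\Phi|/\delta$ with probability at least $1-\delta/2$. On this event, $W^{T'+1}(\phi)\le Z^{T'+1}$ yields, for every atom $\phi$ and every $T'\le T$,
$$R^{T'}(\phi)\le\frac{\ln(2|\Phi|/\delta)}\eta+\sum_{t\le T}\epsilon^t+\eta\sum_{t\le T}\big(\Delta^t_{g(\phi)}\big)^2 .$$
Sum this over the atoms of Theorem 1 and use $\Delta^2\le\Delta$.

*Part 2: representation.* For a group of type (A) or (C) with source $s$,
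$$\rho^t(\phi)=\pi^t[s]\langle u^t,\hat\pi\rangle-\langle u^t,\pi^t|_s\rangle.$$
For type (B),
$$\rho^t(\phi)=\pi^t[v]\langle u^t,\hat\pi-\hat\pi|_{v'}\rangle+(\pi^t[v]-\pi^t[v'])\langle u^t,\hat\pi|_{v'}\rangle-\langle u^t,\pi^t|_v-\pi^t|_{v'}\rangle .\tag{5}$$
Both expressions are affine in $\hat\pi$. Hence, within a group, $\ln W^t(\phi)=c_g+\langle G_g,\hat\pi\rangle$ for some scalar $c_g$ and vector $G_g$.

The continuations of a group are obtained by forbidding certain actions in the subtree of the anchor. On the nodes that remain, define from the bottom up
$$F(\sigma)=e^{G_g[\sigma]}\prod_{I:\,\sigma(I)=\sigma}F(I),\qquad F(I)=\sum_{a\text{ permitted}}F((I,a)).$$
By induction, $F(z)$ is the sum of $e^{\langle G_g,\hat\pi\rangle}$ over the permitted continuations at $z$. So the group has total weight $e^{c_g}F(\text{anchor})$. A continuation drawn in proportion to its weight chooses each permitted $a$ at $I$ independently, with probability $F((I,a))/F(I)$.

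A strategy that enters a heavy path has an *exit* on it. This is the light sequence by which it leaves the path, or else the final leaf. The *table* of a group stores $G_g$, $F$, and the cumulative exit distribution of each heavy path, conditional on entering it. An exit can then be drawn by binary search.

For type (B) we split the table into a *lower part*, for the subtree of $v'$, and an *upper part*, for the rest. The upper part depends on the lower part only through $F(v')$. The exit distribution on the anchor's heavy path belongs to the lower part.

*Part 3: time.* One pass computes $\langle u^t,\pi^t|_z\rangle$ for all nodes $z$. Rebuilding a table, or a part of one, takes time linear in its size. The number $\Delta_g^t$ comes from a maximizing and a minimizing pass over the parts being rebuilt. Consider the groups anchored on one heavy path, whose top node has a subtree of $m$ nodes.

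- A table of type (A), or of type (C) with a heavy source, covers the anchor and the subtrees of its light children. These tables have total size $O(m)$.
- A group of type (C) with a light source changes only if the source is the exit of $\pi^t$. This holds for at most one group, at cost $O(m)$.
- Each node lies in at most $\omega$ upper parts, so these cost $O(\omega m)$.
- By (5), a lower part changes only if $\pi^t$ reaches $v$ but not $v'$. All such segments share an edge, so these also cost $O(\omega m)$.

Every node lies below the tops of $O(\log N)$ heavy paths. The total is therefore $O(\omega N\log N)$.

Initially, the tables in the second item and the lower parts cover complete subtrees, with $G_g=0$ and no forbidden action. We store them as pointers into one table for the whole tree. Conditioning on a node of a heavy path only restricts its exit distribution to a tail. The remaining tables have total size $O(\omega N\log N)$ and are built directly. Finally, each rebuilt part is written to fresh memory, so freezing the weights only copies $O(\omega N)$ pointers and scalars. ∎

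### A.3 Proofs for Section 4.2

We begin with a perturbation bound for Markov chains. A *jump* $(S,b)$ on a finite set $X$ sends every state of its *domain* $S\subseteq X$ to its *target* $b$, and fixes all other states. A finite family of jumps with positive weights $w$ defines a chain, which at each step applies a jump drawn in proportion to its weight.

Call $w$ *$\kappa$-spread* if, for each $a\in X$, some jump $(X,a)$ carries at least a $\kappa$ fraction of the total weight. The chain is then irreducible, and we write $p_w$ for its stationary distribution. Jumps with empty domain do not affect $p_w$.

**Lemma 3.** *Let $w$ be $\kappa$-spread and let $S\subseteq X$ be nonempty. Let $\mathcal G$ and $\mathcal R$ be nonempty subfamilies, possibly overlapping, such that:*

- *every domain in $\mathcal G$ is contained in $S$;*
- *every domain in $\mathcal R$ contains $S$;*
- *$w(\mathcal G)\le3w(\mathcal R)$.*

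*Suppose that $w'=w$ outside $\mathcal G$, and that $|\ln(w'/w)|\le\varepsilon\le1/20$ on $\mathcal G$. Then for every $a\in X$,*
$$\big|\ln(p_{w'}[a]/p_w[a])\big|\le20\,\varepsilon\ln(126/\kappa).$$

*Proof.* Add to $\mathcal G$ a jump with empty domain. Give it weight $2w(\mathcal G)$ under $w$ and weight $3w(\mathcal G)-w'(\mathcal G)$ under $w'$. The ratio of these weights lies in $[(3-e^\varepsilon)/2,(3-e^{-\varepsilon})/2]\subseteq[e^{-\varepsilon},e^\varepsilon]$. The stationary distributions are unchanged. Both families now have the same total weight $Z$. Also, $w$ is $(\kappa/3)$-spread and $w(\mathcal G\cup\mathcal R)\le10w(\mathcal R)$.

Call a step *special* if it starts in $S$ and uses a jump of $\mathcal G\cup\mathcal R$. Call it a *renewal* if it starts in $S$ and uses a jump of $\mathcal R$. The state after a renewal is the target of a random jump of $\mathcal R$, independently of the past. So renewals cut the trajectory into independent, identically distributed cycles. A cycle draws a jump from $\mathcal R$, starts at its target, and ends with the next renewal.

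Let $V_a$ be the number of steps of a cycle that start at $a$, and let $\nu$ be the number of special steps. Both counts include the final step. By the renewal-reward theorem,
$$p_w[a]=\mathbb E V_a\Big/\sum_b\mathbb EV_b ,\tag{6}$$
and likewise for $w'$, whose expectations we denote by $\mathbb E'$.

Describe a cycle by its initial jump, its states, the times of its special steps, and the jumps used in special steps other than the last. The probability of a description is a product of the following factors.

- A nonspecial step has the same factor under $w$ and $w'$. Inside $S$ it uses no jump of $\mathcal G$. Outside $S$, all jumps of $\mathcal G$ act as the identity, and their total weight is unchanged.
- A special step other than the last, using the jump $f$, has factor $w(f)/Z$.
- The initial jump $f$ and the last step together have factor $\frac{w(f)}{w(\mathcal R)}\cdot\frac{w(\mathcal R)}Z=w(f)/Z$.

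The likelihood ratio thus lies in $[e^{-\varepsilon\nu},e^{\varepsilon\nu}]$, so
$$\mathbb E[V_ae^{-\varepsilon\nu}]\le\mathbb E'V_a\le\mathbb E[V_ae^{\varepsilon\nu}].\tag{7}$$

The variable $\nu$ is geometric with success probability at least $1/10$. Hence
$$\mathbb Ee^{\nu/10}\le\frac{0.1\,e^{0.1}}{1-0.9\,e^{0.1}}\le21.$$
Next, $\Pr(V_a\ge1)\ge\kappa/3$. To see this, take the jump $(X,a)$ given by spreadness. If it lies in $\mathcal R$, it is the initial jump with at least this probability. Otherwise it is used in the first step with at least this probability, and that step is not a renewal.

Conditional on $V_a\ge1$, the variable $V_a$ is geometric, by the Markov property. So
$$\mathbb EV_a^2\le\frac{2(\mathbb EV_a)^2}{\Pr(V_a\ge1)}\le\frac6\kappa(\mathbb EV_a)^2 .$$
Define the tilted expectation $\tilde{\mathbb E}Y=\mathbb E[V_aY]/\mathbb EV_a$. Cauchy–Schwarz gives $\tilde{\mathbb E}e^{\nu/20}\le\sqrt{126/\kappa}$. Since $20\varepsilon\le1$, Jensen's inequality gives
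$$\tilde{\mathbb E}e^{\varepsilon\nu}\le(126/\kappa)^{10\varepsilon},\qquad\tilde{\mathbb E}e^{-\varepsilon\nu}\ge1/\tilde{\mathbb E}e^{\varepsilon\nu}.$$
By (7), $|\ln(\mathbb E'V_a/\mathbb EV_a)|\le10\varepsilon\ln(126/\kappa)$ for every $a$. Now apply (6). ∎

**Proof of Theorem 3.** Fix a sequence $\tau\ne\varnothing$ and the path from the root to $\tau$.

*Part 1: reduction to a chain of jumps.* Let $X$ consist of $\tau$ and the off-path children of the information sets on the path. Each $\pi\in\Pi$ reaches exactly one element of $X$, which we call its *state*. Put $X_z=\{a\in X:a\succeq z\}$. If $z$ is on the path or in $X$, then $\pi$ reaches $z$ exactly when its state is in $X_z$.

Every atom acts on states as a jump whose domain depends only on the group. If the anchor is not a proper ancestor of $\tau$, the state never changes and the domain is empty. Otherwise the target is the element of $X$ that $\hat\pi$ reaches, and there are three cases.

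1. The group is a segment $(v,v')$ with $v'\preceq\tau$. The domain is $X_v\setminus X_{v'}$.
2. The source $s$ is off the path. Then the group has type (C), and the domain is $\{s\}$.
3. In all other cases the source $s$ is on the path, and the domain is $X_s$. This includes segments with $v'\not\preceq\tau$, because the subtree they preserve contains no information set of the path.

Give the atoms their weights $W^t$. For each $a\in X$, add a jump $(X,a)$ of weight $\frac\gamma{1-\gamma}Z^t\bar x[a]$. The resulting family is $(\gamma/N)$-spread. A strategy sampled from $x\in\mathcal Q$ has state distribution $(x[a])_{a\in X}$. So (3) says that $(x^t[a])_{a\in X}$ is the stationary distribution of this chain. The same holds at time $t+1$.

*Part 2: changing the weights in batches.* From $t$ to $t+1$, the log-weights in a group $g$ change by at most $2\eta\Delta_g^t$. Those of the added jumps change by at most $2\eta$. We make these changes one batch at a time. Every intermediate weight is within a factor $e^{2\eta}$ of its value at time $t$, so every intermediate family is $\gamma/(2N)$-spread. An application of Lemma 3 with parameter $\varepsilon$ therefore changes $\ln p[\tau]$ by $O(\varepsilon L)$. Groups with empty domain change nothing.

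Each group in Case 1 or 2 with nonempty domain is its own batch. We take $\mathcal G=\mathcal R=g$, let $S$ be the domain, and set $\varepsilon=2\eta\Delta^t_g$. By Lemma 2, the values of $\varepsilon$ in Case 1 sum to at most $4\eta\omega$. In Case 2, $\Delta_g^t=0$ unless $s$ is the state of $\pi^t$, so they sum to at most $2\eta$.

It remains to treat the jumps of Case 3 and the added jumps. Their domains form a chain $X=S_0\supsetneq S_1\supsetneq\cdots$ of sets containing $\tau$. Among these jumps, let $c_j$ be the total time-$t$ weight of those whose domain is one of $S_0,\dots,S_j$. The added jumps ensure that $1\le c_j/c_0\le1/\gamma$. So the value of $\lfloor\log_2(c_j/c_0)\rfloor$ splits the indices into at most $1+\log_2(1/\gamma)=O(L)$ intervals.

Each interval $\{j,\dots,l\}$ is one batch. Take $S=S_j$. Let $\mathcal G$ consist of the jumps with domains $S_j,\dots,S_l$, and $\mathcal R$ of those with domains $S_0,\dots,S_j$. Under any intermediate weights,
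$$w(\mathcal G)\le e^{2\eta}c_l\le2e^{2\eta}c_j\le2e^{4\eta}w(\mathcal R)\le3w(\mathcal R).$$
So Lemma 3 applies with $\varepsilon=2\eta$.

The values of $\varepsilon$ over all batches sum to $O(\eta(\omega+L))$. Hence $|\ln(x^{t+1}[\tau]/x^t[\tau])|=O(\eta L(L+\omega))$. ∎

**Proof of Lemma 1.** The point $\bar x$ takes $O(N^2)$ time to compute. An atom is affine in its continuation, so the weighted average of a group is found by substituting the mean continuation, which is read from the table in $O(N)$ time. This average is a diagonal matrix plus at most two columns. Thus $M^t$ can be assembled in $O(\omega N^2)$ time.

*Part 1: the atoms $\Phi_c$.* In row $\tau$ of a coarse deviation $\psi_{s,\hat\pi}$, nonzero entries occur only in columns $\sigma\preceq\tau$. The diagonal entry is $0$ if $\tau\succ s$, and $1$ otherwise. It follows that $\chi_{v,v',\hat\pi}$ has the same support property, and that its diagonal entries are also $0$ or $1$. Hence $M^t[\tau,\tau]\in[0,1]$, and row $\tau$ of (3) rearranges to (4). Evaluating (4) for all $\tau$ takes $O(ND)$ time.

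*Part 2: small action sets.* Order the information sets from the top down, with one block of coordinates for each and one for $\varnothing$. Atoms of type (C) are block lower triangular. Their diagonal blocks are nonnegative and have column sums at most $1$. By Part 1 the same holds for the other atoms, and so for $M^t$. The diagonal blocks of $\mathrm{id}-(1-\gamma)M^t$ are therefore invertible. Block substitution solves (3) exactly in time $O(N^2+\sum_I|\mathcal A(I)|^3)$. This is $O(N^2)$ when every $|\mathcal A(I)|\le\sqrt N$.

*Part 3: the general case.* Atoms of types (A) and (C) are nonnegative matrices. For type (B),
$$\chi_{v,v',\hat\pi}(x)=(x-x|_v+x|_{v'})+x[v](\hat\pi-\hat\pi|_{v'})+(x[v]-x[v'])\,\hat\pi|_{v'} .$$
On $\mathcal Q$, the difference $x[v]-x[v']$ equals the sum of $x[s]$ over the light children $s$ of the information sets $I$ with $v\preceq I\prec v'$. Substituting this sum gives a nonnegative matrix $\hat M$ that agrees with $M^t$ on $\mathcal Q$. Each $s$ occurs for at most $\omega$ segments, so $\hat M$ is also assembled in $O(\omega N^2)$ time.

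For every $k$ we have $\hat M^k\mathbf 1\le N\hat M^k\bar x\le N\mathbf 1$, because $\hat M^k\bar x\in\mathcal Q$. So $B=(1-\gamma)\hat M$ has spectral radius less than $1$, and $\|(\mathrm{id}-B)^{-1}\|_\infty\le N/\gamma$. Apply Proposition 1 with
$$C=N^2/\gamma,\qquad b=\gamma\bar x,\qquad\xi=\eta\gamma/(2N^4),\qquad\delta'=\delta/(2T).$$
On success, $\|z-x^t\|_\infty\le\xi N^{3/2}$. All entries of $x^t$ are at least $\gamma/N$, so each entry of $z$ has relative error at most $\eta/(2N)$.

Let $\tilde x$ be the strategy that plays $a$ at $I$ with probability proportional to $z[(I,a)]$. If $z$ is not positive, let $\tilde x$ be any strategy. On success, each action probability is at least $1-\eta/N$ times its value under $x^t$. Hence $\tilde x\ge(1-\eta/N)^Dx^t\ge(1-\eta)x^t$. ∎

### A.4 Proofs for Section 4.3

**Proof of Theorem 4.**

*Part 1: error.* Write $M=M^t$ and $x=x^t$. By linearity and independence, $y^t=\frac1K\sum_{k<K}M^k\tilde x$. Therefore
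$$My^t-y^t=\frac{M^K\tilde x-\tilde x}K .$$
The hypothesis gives $\tilde x=(1-\zeta)x+\zeta q$ for some $q\in\mathcal Q$. By (1), $\langle u^t,M^Kq-q\rangle\le1$. By (3), $Mx-x=\gamma(Mx-\bar x)$, so
$$\langle u^t,M^Kx-x\rangle=\gamma\sum_{k<K}\langle u^t,M^{k+1}x-M^k\bar x\rangle\le\gamma K .$$
Together these give $\epsilon^t\le\gamma+\zeta/K$.

*Part 2: simulation.* Draw $k$ and the groups of $\phi_1,\dots,\phi_k$. For each heavy path, list in time order the steps anchored on it. Given its group, the continuation $\hat\pi_j$ of step $j$ is determined by independent exits, one for each heavy path. We draw an exit from the table only when it is needed, at cost $O(\log N)$. Let $\hat\pi_0$ be the initial sample from $\tilde x$.

Consider a step $j$ anchored on a heavy path $H$ whose top the current strategy reaches. The current exit on $H$ determines which of the following occurs.

- The source is not reached, and nothing changes.
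- The group is a segment $(v,v')$ and $v'$ is reached. The exit on $H$ is kept. The step *overwrites* the light children of the nodes $z$ with $v\preceq z\prec v'$.
- Otherwise the exit becomes that of $\hat\pi_j$. The step overwrites the light children of all nodes of $H$ from the anchor downward.

Overwriting a light child $z'$ sets the strategy on its subtree to $\hat\pi_j|_{z'}$. If a light child is not overwritten, the step changes neither the strategy on its subtree nor whether it is reached. Steps anchored inside the subtree of a light child change nothing outside that subtree.

We define a procedure Resolve$(H,j)$ with the following precondition. After step $j$, the strategy reaches the top of $H$ and agrees with $\hat\pi_j$ on its subtree, and no later step anchored outside this subtree affects it. The procedure has three stages.

1. Draw the exit of $\hat\pi_j$ on $H$.
2. Process the steps after $j$ that are anchored on $H$, in order. Update the exit, and record the interval of $H$ whose light children each step overwrites.
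3. Output the final exit. For every light child $z'$ that is reached under it, let $j'$ be the last recorded step that overwrites $z'$, or $j$ if there is none. Call Resolve$(H',j')$, where $H'$ is the heavy path with top $z'$.

By the preceding paragraph, every recursive call satisfies the precondition. The call for the root path with $j=0$ satisfies it trivially. That call therefore outputs exactly $\phi_k\circ\dots\circ\phi_1(\hat\pi_0)$.

Each heavy path and each step is processed at most once. The indices $j'$ for one path are found by a single sweep along it, keeping the open intervals in a heap ordered by step index. Including the draws of the groups, the total time is $O((K+\omega N)\log(KN))$. ∎

**Proof of Theorem 5.** We have $L=O(\log(NT))$ and $r=O(\log N)$, so $K=\tilde O(\beta^2N)$. The time bound follows from Theorem 2, Theorem 4 and Lemma 1, since each refresh is spread over $N$ iterations.

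With probability at least $1-\delta$, the event of Theorem 2 holds and every refresh succeeds. Assume this. For $t\le N$, Theorem 4 with $\zeta=1$ gives $\epsilon^t\le\gamma+1/N$.

For $t>N$, the point $\tilde x$ was computed from $W^{t_0}$ for some $t_0$ with $0<t-t_0<2N$. By Lemma 1 and Theorem 3,
$$\tilde x\ge(1-\eta)e^{-2N\theta}x^t\ge(1-\eta-2N\theta)\,x^t .$$
Theorem 4 with $\zeta=\min\{1,\eta+2N\theta\}$ gives
$$\epsilon^t\le\gamma+\frac{\eta+2N\theta}K=O(\eta/r).$$
Thus $\sum_{t\le T}\epsilon^t\le1+O(\eta T/r)$.

Since $|\Phi|\le4\omega N|\Pi|$ and $\beta\le2N$, we have $\ln(2|\Phi|/\delta)=O(\Lambda)$. Theorem 2 now bounds the regret by $O(r\Lambda/\eta+\eta T)$. If $\eta=\sqrt{r\Lambda/T}$, this is $O(\sqrt{r\Lambda T})$. Otherwise $T\le10^4r\Lambda$, and the regret is at most $T\le100\sqrt{r\Lambda T}$. ∎

**Proof of Corollary 1.** The players randomize independently within each iteration, so each faces an environment as in Section 2.2. The finite-time claim follows from Theorem 5, a union bound over the players, and the identity at the end of Section 3.1.

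For the limit, use horizon $2^k$ and failure probability $1/(n(k+1)^2)$ in epoch $k\ge1$. By the Borel–Cantelli lemma, almost surely only finitely many epochs violate the bound of Theorem 5 for some player. That bound covers every prefix of an epoch. Summing over the epochs shows that, almost surely, each player's maximum regret at time $t$ is $O(\sqrt{t\log\log t})$. Dividing by $t$ proves the claim. ∎
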